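# Testing stability of an optimal basis with a safety factor

Claude

*Autonomous unpublished manuscript*

Rohn showed that $4^m$ test problems decide whether a linear program with $m$ equations keeps a nondegenerate optimal basis when its data vary independently within given tolerances. We ask how many test problems are needed to certify this if they may exceed the tolerances by a factor $\kappa\ge1$. We assume that there are $n>m\ge2$ variables and that the test perturbations, measured in units of the tolerances, are fixed independently of the data. We prove that the least number is then $\exp\Theta(m\kappa^{-2/3}+\log m)$. Thus polynomially many such tests suffice exactly when $\kappa$ is at least of order $(m/\log m)^{3/2}$. The test sets are obtained by random sampling.

*interval linear program; basis stability; finite reduction; safety factor*

## Introduction

Consider the linear programs

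$$\max\{c^tx;\ Ax=b,\ x\ge0\} \tag{1}$$

whose data range over

$$|A-A^0|\le\Delta,\qquad |b-b^0|\le\beta,\qquad |c-c^0|\le\gamma. \tag{2}$$

Here $A$ is $m\times n$, the tolerances $\Delta,\beta,\gamma$ are nonnegative, and absolute values and inequalities are componentwise. Fix an $m$-tuple $B$ of distinct column indices. A problem (1) *passes* if it has a nondegenerate basic optimal solution with basis $B$. It *passes strongly* if this is also its only optimal solution. Following Rohn [11], the family (1), (2) is [*strongly*] *B-stable* if all its members pass [strongly].

Rohn proved that it is enough to solve $4^m$ members of the family, and his recipe for forming them is the same for all data. A user who cannot afford so many trials might prefer to make fewer trials under a heavier load. Can this give a rigorous certificate, and at what rate of exchange?

**Definition.** A *$\kappa$-pattern* is a triple $(E,f,g)$ of the same dimensions as $(A,b,c)$, with entries in $[-\kappa,\kappa]$. Its *test problem* is (1) with

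$$A=A^0+E\circ\Delta,\qquad b=b^0+f\circ\beta,\qquad c=c^0+g\circ\gamma,$$

where $\circ$ is the entrywise product. A set of $\kappa$-patterns is a [*strong*] *$\kappa$-test set* if, for all $A^0,b^0,c^0,\Delta,\beta,\gamma$, the family (1), (2) is [strongly] B-stable whenever all the test problems pass [strongly].

If a test fails, the family with $\kappa$ times larger tolerances is not [strongly] B-stable. Either outcome is therefore informative. We show that, for $n>m\ge2$, the logarithm of the least size of a $\kappa$-test set is $m\kappa^{-2/3}+\log m$ up to absolute constant factors.

The closest earlier results concern $\kappa=1$. Besides [11], there is Kreinovich's theorem [9] that Rohn's lists of vertex matrices for several properties of interval matrices cannot be shortened. The 100% rule [2,4] certifies a small region of right-hand sides or costs from a few large perturbations, but it rests on convexity, which is lost when the whole matrix varies. Koníčková [8] and Hladík [7] gave sufficient conditions for B-stability, and Rump [12] estimated the componentwise distance of an $m\times m$ matrix to singularity within a factor $O(m)$. These three works compute with the data themselves, so they give no test sets and are not subject to our lower bound. Small sampling sets for multivariate polynomials are studied in [1], where they control the maximum modulus up to a factor depending on the degree. Here we must control the sign, and the degree is as large as the dimension. We know of no earlier study of the dependence on $\kappa$.

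## Auxiliary results

We may assume $B=(1,\dots,m)$. Let $T_y$ be the diagonal matrix with diagonal $y$. For $y=(y_0,\dots,y_m)$ and $z=(z_0,\dots,z_m)$, put $z_j=z_0$ for $j>m$ and define the pattern $[y,z]$ by

$$E_{ij}=-y_iz_j,\qquad f_i=y_iz_0,\qquad g_j=y_0z_j.$$

The letters $C,C_1,C_2$ denote positive absolute constants, and $C$ may change from one occurrence to the next. A polynomial is *multi-affine* if it is affine in each variable separately. The first two propositions are known.

**Proposition 1** ([11]). *The $4^m$ patterns $[y,z]$ with $y_0=z_0=1$ and all other coordinates equal to $\pm1$ form both a 1-test set and a strong 1-test set.*

**Proposition 2.** (a) ([3], Theorem 1.1) *If $M$ is a nonnegative $l\times l$ matrix and $\pi$ is a uniformly random permutation, then*

$$\mathbb E\prod_iM_{i\pi(i)}\le\prod_i\Big(\frac1l\sum_jM_{ij}^2\Big)^{1/2}.$$

(b) (Bonami's lemma; [10], Section 9.1) *Let $Y_i$ be independent symmetric random variables with $\mathbb EY_i^4\le9(\mathbb EY_i^2)^2$. If $\xi$ is a real multi-affine polynomial of degree at most $d$ in the $Y_i$, then $\mathbb E\xi^4\le9^d(\mathbb E\xi^2)^2$.*

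(c) ([5,6]) *Let $R(a,x)$ be a real polynomial of degree at most $d$ in $a\in\mathbb R^l$, let $x$ be a random vector, and let $0<\varepsilon\le1/2$. With probability at least $1/2$, a sample of $\lceil Cl\log(2d)\,\varepsilon^{-1}\log(1/\varepsilon)\rceil$ independent copies of $x$ meets every set $\{x;\ R(a,x)<0\}$ of probability greater than $\varepsilon$.*

For the rest of this section let

$$k\ge3,\qquad (\log k)/k\le r\le r_0,\qquad K=kr, \tag{3}$$

where $r_0$ is a sufficiently small absolute constant. Then $K\ge1$ and $1/r\le k\le e^K$, so fixed powers of $k$ and $1/r$ can be absorbed into $e^{CK}$. For a multi-affine $q$ in $k$ variables put

$$\|q\|=\max\{|q(\zeta)|;\ \zeta\in\mathbb C^k,\ |\zeta_j|\le r\text{ for all }j\}.$$

We first find one distribution on the real cube which detects this norm for every $q$.

**Proposition 3.** *There is a distribution $\mu$ on $[-1,1]^k$, a finite mixture of products of symmetric densities, such that each multi-affine $q$ satisfies*

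$$\mu\{x;\ |q(x)|\ge e^{-C_1K}\|q\|\}\ge e^{-C_1K}.$$

**Proof.** We (i) prove some inequalities in one variable, (ii) use them in a random process depending on $q$, and (iii) remove the dependence on $q$.

(i) For $\rho>0$ put $\eta=\sqrt{1+\rho^2}-\rho$. Let $w$ be distributed on the unit circle according to the Poisson kernel at $\mathrm i\eta$ or at $-\mathrm i\eta$. In both cases $X=\operatorname{Re}w$ has the density

$$\frac{\rho\sqrt{1+\rho^2}}{\pi(x^2+\rho^2)\sqrt{1-x^2}}\qquad(|x|<1), \tag{4}$$

and hence $\mathbb EX^2=\rho\eta$. For complex $u,v$, the subharmonic function $\log|uw+v(w^2+1)/2|$ equals $\log|u+vX|$ on the circle and $\log\eta+\log|\rho v\pm\mathrm iu|$ at $\pm\mathrm i\eta$. Taking the better sign and using $\log\eta\ge-\rho$, we get

$$\mathbb E\log|u+vX|\ge\tfrac12\log(|u|^2+\rho^2|v|^2)-\rho. \tag{5}$$

For $s=0,1,\dots$ let $\omega_s$ be the law (4) with $\rho=\rho_s=2^{s+7}r$. Put

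$$L=\lceil\log_2(1/r)\rceil,\qquad S=\lceil\log_2L\rceil,\qquad \omega_*=2^{-L}\omega_0+\sum_{s=1}^L2^{-s}\omega_s,$$

and write $\mathbb E_s,\mathbb E_*$ for the corresponding expectations. Fix $\alpha,\zeta\in\mathbb C$ with $|\zeta|\le r$, and set $a=|\alpha|$ and $\ell=\log|1+\alpha(X-\zeta)|$. From (5),

$$\mathbb E_s\ell\ge\begin{cases}-\rho_s&\text{if }\rho_sa\ge1,\\-\rho_s-2ra&\text{otherwise.}\end{cases} \tag{6}$$

Writing $\ell^+=\max\{\ell,0\}$, we claim that

$$\mathbb E_s\big(2\theta\ell+\theta^2(\ell^+)^2\big)\ge-Cr\qquad\text{if }2^{-s}\le\theta<2^{1-s}. \tag{7}$$

This follows from (6) unless $10<a<1/\rho_s$. In that case $|X|\ge5/a$ implies $\ell\ge\log3>1$. The density (4) is at least $\rho/(2\pi x^2)$ for $\rho\le|x|<1$, so this event has probability at least $\rho_sa/(10\pi)$. Since $\theta\rho_s\ge128r$, we obtain $\theta^2\mathbb E_s(\ell^+)^2\ge4\theta ra$. Together with (6) this proves (7).

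We also claim that

$$\mathbb E_*\ell\ge-CrL,\qquad \mathbb E_*\ell+\mathbb E_s\ell\ge-CrL\quad(0\le s\le S). \tag{8}$$

The mean of $\rho$ in the mixture $\omega_*$ is at most $(L+1)\rho_0$, and $\rho_S\le2L\rho_0$. Thus (6) suffices unless $1\le a<1/\rho_0$. In that case choose $j\in\{1,\dots,L\}$ with $2\le\rho_ja<4$. By (5), $\mathbb E_j\ell\ge\log2-\rho_j$, and $\omega_j$ has weight $2^{-j}>32ra$ in the mixture. The resulting gain exceeds $4ra$ and covers the terms $2ra$ in (6).

(ii) Assume $\|q\|=1$, and start from a point $\zeta$ at which the norm is attained. We replace its coordinates in $k$ steps. At each step we first announce a *label* $s\in\{0,\dots,S,*\}$. We then pick one of the remaining coordinates uniformly at random and replace it by a sample from $\omega_s$.

Let $w$ now denote the current value of $q$; it is almost surely nonzero. As $q$ is multi-affine, a step multiplies $|w|$ by $e^\ell$, with $\ell$ as in (i). Put

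$$\psi(w)=\log^2(1+|w|),\qquad\theta=\frac{|w|}{(1+|w|)\log(1+|w|)}\in(0,1].$$

Convexity of $t\mapsto\log(1+e^t)$ gives

$$\psi(we^\ell)\ge\psi(w)\big((1+\theta\ell)^+\big)^2\ge\psi(w)\big(1+2\theta\ell+\theta^2(\ell^+)^2\big). \tag{9}$$

Let $h=\lceil k/L^2\rceil$ and $k'=4(S+1)h$. For small $r_0$ we have $k'\le k/L$. The labels are chosen as follows.

In each of the first $k-k'$ steps, find the $s$ with $2^{-s}\le\theta<2^{1-s}$. Announce it if $s\le S$, and announce $*$ otherwise. In the latter case $\theta<1/L$. By (7)–(9), the conditional mean of the new value of $\psi$ is at least $(1-Cr)\psi(w)$.

The last $k'$ steps serve to round the label counts. If some $s\le S$ has been used a number of times not divisible by $h$, take the least such $s$ and toss a fair coin between $s$ and $*$. Otherwise announce $*$. By (8) and (9), the conditional mean is now at least $(1-CrL)\psi(w)$.

The final value therefore satisfies

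$$\mathbb E\psi(w)\ge(\log2)^2(1-Cr)^k(1-CrL)^{k/L}\ge e^{-CK}.$$

Enlarging the range of one variable from radius $r$ to radius 1 multiplies the maximum modulus of a multi-affine polynomial by at most $1/r$. Hence $|w|\le r^{-k}$ and $\psi(w)\le\min\{|w|^2,k^4\}$. It follows that $|w|\ge e^{-CK}$ with probability at least $e^{-CK}$.

Call the final vector of label counts $(n_s)$ *admissible* if $h$ divides $n_0,\dots,n_S$. Fewer than $k'/4$ successful tosses are needed to make it admissible. By Hoeffding's inequality this fails with probability at most $e^{-k'/8}\le e^{-K/(2rL^2)}$. For small $r_0$ we conclude that, with probability at least $e^{-CK}$, the counts are admissible and $|w|\ge e^{-CK}$.

(iii) Fix a labelling $\sigma$ of the coordinates with counts $(n_s)$. Draw in advance the coins and an independent sample $X_{js}$ from $\omega_s$ for each coordinate $j$ and label $s$. Conditionally on these, the process produces $\sigma$ with probability at most $\prod_sn_s!/k!$. Indeed, whichever label $s$ is announced first, the first coordinate agrees with $\sigma$ with probability $n_s/k$, and induction applies to the remaining coordinates.

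When $\sigma$ is produced, the final point is $(X_{j\sigma_j})_j$. Consequently, the probability of finishing in a set $\mathcal A$ with counts $(n_s)$ is at most the average of $(\omega_{\sigma_1}\times\dots\times\omega_{\sigma_k})(\mathcal A)$ over the labellings with these counts. Let $\mu$ be the uniform mixture of these averages over all admissible count vectors. It does not depend on $q$. For small $r_0$ there are at most $(L^2+1)^{S+1}\le1/r\le e^K$ such vectors, so (ii) gives the assertion. □

Next we pass from magnitudes to signs. A *probe* is a pair $z^+,z^-\in[-2,2]^k$ of points which agree except in one coordinate, its *direction*, where they equal $2$ and $-2$. We say that $q$ *changes sign* on the probe if $q(z^+)q(z^-)<0$.

**Proposition 4.** *There is a distribution $\nu$ on probes with the following property. If a real multi-affine $q$ changes sign with $\nu$-probability at most $e^{-C_2K}$, then $|q(x)|\ge e^{-C_2K}\|q\|$ for all $x\in[-r,r]^k$.*

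**Proof.** Let $X$ have independent coordinates with law $\omega_0$. Their variance $\sigma^2$ lies in $[2r,128r]$. Let $W$ be independent of $X$, with law $\mu$. For $1\le i\le j\le k+1$, let $H^{ij}$ be $X$ with the coordinates $i,\dots,j-1$ replaced by those of $W$. To sample from $\nu$, choose a pair $i\le j\le k$ uniformly and take the probe through $H^{ij}$ in direction $j$.

Let $q\not\equiv0$, and let $\delta$ be $k^2$ times the probability of a sign change. Outside an event of probability at most $\delta$, none of these probes shows a sign change and all $q(H^{ij})$ are nonzero.

(i) Fix $i$. Outside that event, the restriction of $q$ to the line through $H^{ij}$ in direction $j$ is a nonzero multiple of $1+\alpha_jx_j$ with $|\alpha_j|\le1/2$. Put $\alpha_j=0$ whenever the restriction is not of this form. Then, outside the exceptional event,

$$q(H^{i,k+1})=q(X)\frac UV,\qquad U=\prod_{j\ge i}(1+\alpha_jW_j),\quad V=\prod_{j\ge i}(1+\alpha_jX_j). \tag{10}$$

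The number $\alpha_j$ depends only on the $W_l$ with $i\le l<j$ and the $X_l$ with $l<i$ or $l>j$. Integrate $U$ in the order $W_k,\dots,W_i$ within each product component of $\mu$, and integrate $V^{\pm16}$ in the order $X_i,\dots,X_k$. This gives

$$\mathbb E(U\mid X)=1,\qquad\mathbb EV^{\pm16}\le(1+C\sigma^2)^k\le e^{CK}. \tag{11}$$

Repeat the argument with $i=1$ and with an independent copy $X'$ of $X$ in place of $W$. The probes involved are distributed like those through $H^{jj}$, and now also $\mathbb EU^{\pm16}\le e^{CK}$. Hence, for $t\ge1$, the ratio $q(X')/q(X)$ lies outside $[1/t,t]$ with probability at most $\delta+e^{CK}t^{-8}$.

Multiply $q$ by a nonzero constant so that $\mathbb P(q(X)>0)\ge1/2$ and 1 is a median of $|q(X)|$. Independence of $X$ and $X'$ then yields

$$\mathbb P(q(X)<0)\le2\delta,\qquad\mathbb P\big(|q(X)|\notin[1/t,t]\big)\le2\delta+e^{CK}t^{-8}. \tag{12}$$

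(ii) For $0\le i\le k$ let $M_i$ be the norm of the polynomial $x\mapsto q(X_1,\dots,X_i,x_{i+1},\dots,x_k)$. Thus $M_0=\|q\|$ and $M_i\le M_{i-1}/r$.

Condition on $X$ and fix $1\le i\le k+1$. By Proposition 3 and Markov's inequality, with probability at least $\frac12e^{-C_1K}$ we have both

$$|q(H^{i,k+1})|\ge e^{-C_1K}M_{i-1}\qquad\text{and}\qquad U\le2e^{C_1K}.$$

Hence (10) gives, for $T\ge1$,

$$\tfrac12e^{-C_1K}\,\mathbb P(M_{i-1}>T)\le\delta+\mathbb P\big(|q(X)|/V>\tfrac12e^{-2C_1K}T\big).$$

In the last event, one of $|q(X)|$ and $1/V$ exceeds the square root of the threshold. Using (11) and (12) and summing over $i$, we obtain

$$\mathbb P(\max_iM_i>T)\le e^{CK}(\delta+T^{-4}). \tag{13}$$

(iii) Fix $x\in[-r,r]^k$. Let $\tilde{\mathbb P}$ have the positive density $\prod_j(1+x_jX_j/\sigma^2)$ with respect to the law of $X$. Its second moment is at most $e^K$, so

$$\tilde{\mathbb P}(\mathcal A)\le e^{K/2}\,\mathbb P(\mathcal A)^{1/2}$$

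for every event $\mathcal A$. Under $\tilde{\mathbb P}$ the $X_j$ are independent with means $x_j$. Therefore $q(X_1,\dots,X_i,x_{i+1},\dots,x_k)$ is a martingale starting at $q(x)$.

Stop it at the first $i$ with $M_i>T$, or at $k$ if there is none. Provided that the right-hand side of (13) is less than 1, the constant $M_0$ is at most $T$, and so the stopped martingale is bounded in modulus by $T/r$. Its final value is $q(X)$ unless $\max_i M_i>T$. From (12) and (13) we get

$$q(x)\ge\frac1t\Big(1-e^{CK}\big(\sqrt\delta+T^{-2}+t^{-4}\big)\Big)-Te^{CK}\big(\sqrt\delta+T^{-2}\big).$$

Choose first $t$ and then $T$ as sufficiently large fixed powers of $e^K$. If $\delta\le k^2e^{-C_2K}$ with $C_2$ large enough, the proviso holds and $q(x)\ge1/(4t)\ge\|q\|/(4tT)\ge e^{-C_2K}\|q\|$. □

Finally we consider the polynomials

$$Q(y,z)=\det(F+T_yGT_z),\qquad F,G\in\mathbb R^{k\times k}. \tag{14}$$

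They are multi-affine and satisfy $Q(\tau y,z)=Q(y,\tau z)$ for every scalar $\tau$. This identity lets us treat $y$ at the cost of a factor of order $1/\sqrt r$, whereas $z$ costs $1/r$.

**Proposition 5.** *There is a set of at most $e^{CK}$ triples $(y,z^+,z^-)$, with $y\in[-2,2]^k$ and $(z^+,z^-)$ a probe, having the following property. If a polynomial (14) satisfies $Q(y,z^+)Q(y,z^-)\ge0$ for all these triples, then either $Q\equiv0$ or $Q$ has no real zero with $\|y\|_\infty\le\sqrt r/6$ and $\|z\|_\infty\le r/2$.*

**Proof.** On $[-2,2]$ consider the densities

$$\varphi(x)=\tfrac32\big((1-|x|)^+\big)^2,\qquad p(x)=\frac{\varphi(x)+r}{1+4r}.$$

Sample $y$ from the product law $p^k$ and, independently, a probe from $\nu$. Put $\varepsilon=e^{-C_2K}$, and let $\delta$ be a sufficiently high fixed power of $e^{-K}$. The product $Q(y,z^+)Q(y,z^-)$ has degree at most $2k$ in the $2k^2$ entries of $F$ and $G$. By Proposition 2(c), it is enough to prove the stated alternative when this product is negative with probability at most $\varepsilon\delta$.

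Call $y$ *good* if $|Q(y,z)|\ge\varepsilon\|Q(y,\cdot)\|$ for all $z\in[-r,r]^k$. By Proposition 4 and Markov's inequality, the other points have $p^k$-measure at most $\delta$.

Since $\sqrt\varphi$ is Lipschitz, $|\varphi(x-t)-p(x)|\le C\sqrt{rp(x)}$ for $|t|\le\sqrt r$. Hence $\int\varphi(x-t)^2/p(x)\,dx\le1+Cr$. If $Y$ has law $\varphi^k$, the Cauchy–Schwarz inequality gives

$$\mathbb P(Y+y\text{ is not good})\le e^{CK}\sqrt\delta\qquad(\|y\|_\infty\le\sqrt r). \tag{15}$$

If $\det F=0$, then $Q(y,0)=0$. So $Q(y,\cdot)\equiv0$ for all good $y$, and $Q\equiv0$. Otherwise divide $Q$ by $\det F$, so that $Q(y,0)=1$. For good $y$ we then have $1\le\|Q(y,\cdot)\|\le1/\varepsilon$ and, by continuity, $Q(y,\cdot)\ge\varepsilon$ on $[-r,r]^k$.

Fix $y^*$ and $z$ with $\|y^*\|_\infty\le\sqrt r/6$ and $\|z\|_\infty\le r/2$. Let $P=Q(\cdot,z)$, with homogeneous parts $P_d$. Since $\sum_d\tau^dP_d(y)=Q(y,\tau z)$, Cauchy's estimate on $|\tau|=2$ shows that

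$$P(y)\ge\varepsilon,\qquad|P_d(y)|\le2^{-d}/\varepsilon\qquad\text{for good }y. \tag{16}$$

The second inequality also holds at $y^*$, by a simple form of Pólya's estimate for leading coefficients. By (15), there is a point $y$ such that $y+ty^*$ is good for all $t$ in a set $J\subset[-6,6]$ of measure at least 6. If $P_d(y^*)\ne0$, it is the leading coefficient of $t\mapsto P_d(y+ty^*)$. For each complex $a$, the mean of $\log|t-a|$ over $J$ is at least $\log(3/e)>0$. Factoring the polynomial and averaging its logarithm over $J$ gives $|P_d(y^*)|\le2^{-d}/\varepsilon$.

Let $d_0=\lceil\log_2(3/\varepsilon^2)\rceil\le CK$ and $\bar P=\sum_{d\le d_0}P_d$. Then $|P-\bar P|\le\varepsilon/3$ at $y^*$ and at every good point. The variable $\xi=\bar P(y^*+Y)-\bar P(y^*)$ has mean zero. Proposition 2(b) applies to it because $\mathbb EY_i^2=1/10$ and $\mathbb EY_i^4=1/35$. With Hölder's inequality it gives

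$$3^{-d_0}(\mathbb E\xi^2)^{1/2}\le\mathbb E|\xi|=2\,\mathbb E(-\xi)^+\le2(\mathbb E\xi^2)^{1/2}\,\mathbb P(\xi\le0)^{1/2}.$$

Thus $\mathbb P(\xi\le0)\ge9^{-d_0}/4$, which is also true if $\xi\equiv0$. For our choice of $\delta$ this exceeds the bound (15). Hence some good $y$ has $\bar P(y)\le\bar P(y^*)$, and (16) yields $P(y^*)\ge P(y)-2\varepsilon/3>0$. □

## Main result

Let $N(m,n,\kappa)$ be the least cardinality of a $\kappa$-test set.

**Theorem.** *There is an absolute constant $C$ such that, for all $n>m\ge2$ and $\kappa\ge1$,*

$$\max\Big\{m,\ 2^{\lfloor(m-1)/(17\kappa^{2/3})\rfloor}\Big\}\le N(m,n,\kappa)\le m^C\,2^{Cm/\kappa^{2/3}}.$$

*If all entries of the patterns are required to be $\pm\kappa$, then at least $2^{m-1}$ patterns are needed, whatever the value of $\kappa$. The same statements hold for strong test sets.*

**Comment.** For $\kappa=\kappa(m)$, the number of tests is subexponential in $m$ if and only if $\kappa\to\infty$. It is polynomial if and only if $\kappa=\Omega((m/\log m)^{3/2})$. Neither saving is possible with vertices of the enlarged box alone. Our patterns retain Rohn's rank-one form $[y,z]$, but with real multipliers. A single random sample gives, with probability at least $1/2$, a set that works for all data at once. We give no deterministic construction and have not tried to make $C$ small.

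**Proof.** Let $a_j$ be the $j$th column of $A$. A problem passes [strongly] if and only if $D=\det A_B\ne0$, $x_B=A_B^{-1}b>0$, and the numbers

$$d_j=c_B^tA_B^{-1}a_j-c_j\qquad(j>m)$$

are nonnegative [positive]. We prove (i) the upper bound, (ii) the lower bound $m$, (iii) the exponential lower bound, and (iv) the assertion on entries $\pm\kappa$. In (ii)–(iv) we construct families that are not B-stable although every test passes strongly, which covers both versions of the theorem.

(i) Put $k=m+1$ and $r=\max\{(48/\kappa)^{2/3},(\log k)/k\}$. It suffices to find $e^{Ckr}$ patterns. If $r>r_0$, Proposition 1 provides them. Otherwise (3) holds. Put $\lambda=12r^{-3/2}$, and take the zero pattern together with $[\lambda y,z^+]$ and $[\lambda y,z^-]$ for each triple from Proposition 5. All entries are bounded in modulus by $4\lambda\le\kappa$.

Suppose that these tests pass. For the test problem of a general pattern $[y,z]$, the quantities $D$, $-Dx_i$ $(i\le m)$ and $-Dd_j$ $(j>m)$ are the determinants of

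$$\begin{pmatrix}1&0\\0&A_B\end{pmatrix},\qquad\begin{pmatrix}0&e_i^t\\b&A_B\end{pmatrix},\qquad\begin{pmatrix}c_j&c_B^t\\a_j&A_B\end{pmatrix},$$

where $e_i$ is a unit vector. With rows and columns numbered from 0, each determinant is a polynomial $Q(y,z)$ of the form (14).

Consider the two tests coming from a probe with direction $l$. If $l=0$, they have the same $D$. If $l\ge1$, they have the same $Dx_l$ by Cramer's rule, and $x_l>0$ in both. In either case $D$ has the same sign in the two tests. Since both pass, none of our determinants changes sign between them.

Apply Proposition 5 to $Q_\lambda(y,z)=Q(\lambda y,z)$, and note that $Q(y,z)=Q_\lambda(\sqrt r\,y/6,\,rz/2)$. Each determinant thus either vanishes identically or has no zero for $y,z\in[-1,1]^k$. On this cube, therefore, $D$, $x_i$ and $d_j$ have the same signs as for the zero pattern. All the tests of Proposition 1 pass, and they pass strongly if the zero pattern does. Hence the family is B-stable, and in the latter case strongly so.

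(ii) Given fewer than $m$ patterns, choose $a\in\mathbb R^m$ with $\|a\|_1=2$ orthogonal to all their vectors $g_B$. Let $A_B=I$, $b=(1,\dots,1)^t$, $a_{m+1}=a$, $a_j=0$ for $j>m+1$, and $c_j=-1$ for $j>m$. Only $c_B$ is uncertain, and it ranges over $[-1,1]^m$. Every test has all $d_j=1$, whereas $c_B=-\operatorname{sgn}a$ gives $d_{m+1}=-1$.

(iii) We use matrices $A_B$ that are unit lower triangular, for all patterns, in some ordering of the basic variables and their equations. Designate an input variable and an output variable. The entry $\Gamma$ of $A_B^{-1}$ in the output row and input column is called the *gain*.

Complete such a matrix with exact data as follows. Let $a_{m+1}$ be the unit vector of the input, and let $a_j=0$ for $j>m+1$. Let $-c_B$ be the unit vector of the output, and let $c_j=-1$ for $j>m$. The entries of $A_B$ are bounded over all $\kappa$-patterns, so a positive $b$ increasing fast enough along the ordering makes $x_B>0$ for all of them. Now $d_{m+1}=1-\Gamma$ and the other $d_j$ equal 1. The problem passes strongly if $\Gamma<1$ and does not pass if $\Gamma>1$.

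Put $h=\lceil3\kappa^{2/3}\rceil$ and $p=\lfloor(m-1)/(4h+1)\rfloor$. Since $4h+1\le17\kappa^{2/3}$, it suffices to show that $2^p$ patterns are needed, and we may assume $p\ge1$.

Starting from the input variable, we connect $p$ stages in series. A stage receives a variable $\xi$ and has $4h+1$ variables of its own: $u_1,\dots,u_{2h}$, $v_1,\dots,v_{2h}$ and its output $\xi'$. Their positions in $A_B$ are fixed in advance. The input variable and any unused variables have rows of the identity matrix.

For each stage choose, independently and uniformly, an $h$-element set $I\subset\{1,\dots,2h\}$, a permutation $\pi$ of $\{1,\dots,2h\}$, and signs $s_i,t_j$. Let $i_1<\dots<i_h$ be the indices outside $I$. The rows of the stage, written as homogeneous equations, are

$$u_j=t_j\xi\quad(j\in\pi(I)),\qquad v_i=\sum_{j\in\pi(I)}w_{ij}u_j\quad(i\in I),\qquad u_{\pi(i_1)}=h^{-2}\sum_{i\in I}s_iv_i,$$

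and, for $i=i_l$ with $l=1,\dots,h$,

$$v_i=w_{i\pi(i)}u_{\pi(i)},\qquad u_{\pi(i_{l+1})}=u_{\pi(i)}+s_iv_i/\kappa,$$

where $u_{\pi(i_{h+1})}$ stands for $\xi'$. The displayed coefficients $w_{ij}$ have centre 0 and tolerance 1, and all other coefficients are exact. The system is triangular, and $\Gamma$ is the product of the stage gains $R\Pi$, where

$$R=h^{-2}\sum_{i\in I}\sum_{j\in\pi(I)}s_it_jw_{ij},\qquad\Pi=\prod_{i\notin I}\big(1+s_iw_{i\pi(i)}/\kappa\big).$$

Within the tolerances we can attain $R=1$ and $\Pi=(1+1/\kappa)^h$ in every stage. So the family is never B-stable.

Now fix a $\kappa$-pattern and a stage. The entries of $-E$ in the rows of the $v_i$ and the columns of the $u_j$ form a fixed $2h\times2h$ matrix $(w_{ij})$, from which the test takes its coefficients. Let $\bar w$ be the mean of all $w_{ij}^2/\kappa^2$. Orthogonality of the signs gives

$$\mathbb ER^2=\kappa^2\bar w/h^2. \tag{17}$$

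We have $\Pi\ge0$, and averaging $\sqrt\Pi$ over the signs gives $\prod_{i\notin I}M_{i\pi(i)}$, where

$$M_{ij}=\tfrac12\Big(\sqrt{1+w_{ij}/\kappa}+\sqrt{1-w_{ij}/\kappa}\Big),\qquad M_{ij}^2\le1-\frac{w_{ij}^2}{4\kappa^2}.$$

Let $m_i$ be the mean of $M_{ij}^2$ over $j$. Apply Proposition 2(a) with the rows in $I$ replaced by rows of ones, and then average over $I$ using the inequalities of Jensen and Maclaurin. We obtain

$$\mathbb E\sqrt\Pi\le\Big(\mathbb E\prod_{i\notin I}m_i\Big)^{1/2}\le(1-\bar w/4)^{h/2}\le e^{-h\bar w/8}. \tag{18}$$

Thus small perturbations tend to make $R$ small, and large ones tend to make $\Pi$ small. By Hölder's inequality, (17) and (18),

$$\mathbb E|R\Pi|^{2/5}\le(\mathbb ER^2)^{1/5}(\mathbb E\sqrt\Pi)^{4/5}\le\Big(\frac{\kappa^2\bar w\,e^{-h\bar w/2}}{h^2}\Big)^{1/5}\le\Big(\frac{2\kappa^2}{eh^3}\Big)^{1/5}<\frac12.$$

The stages are independent, so the test has $\Gamma\ge1$ with probability at most $2^{-p}$. Given fewer than $2^p$ patterns, some choice of the stages therefore makes all their tests pass strongly.

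(iv) Use the completion from (iii) for the chain

$$x_{l+1}=(s_l+w_l/\kappa)x_l\qquad(l=1,\dots,m-1),$$

with input $x_1$ and output $x_m$. Here the $s_l$ are signs, and $w_l$ has centre 0 and tolerance 1. Reverse the sign of $c_B$ if $\prod_l s_l=-1$. Then

$$d_{m+1}=1-\prod_l(1+s_lw_l/\kappa).$$

This is negative at $w=s$, so the family is not B-stable. A pattern with entries $\pm\kappa$ gives $d_{m+1}=1$ unless $w=\kappa s$. Each of the $2^{m-1}$ vectors $s$ therefore requires a pattern of its own. □
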